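\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\db}{\bar d}

\title[Isometries of invariant Wasserstein distances]{Isometries of invariant Wasserstein distances and reconstruction of the acting group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

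\begin{abstract}
Let $G$ be a countably infinite group, $A$ be a finite or countable alphabet with at least two letters, and $\calP_G(A^G)$ be the simplex of shift-invariant measures with the invariant Wasserstein distance (Ornstein's $\db$). We prove that $G$ can be reconstructed from this metric space, and also from its subspace of extreme points: every isometry between two such spaces is induced by a bijection of the alphabets and an isomorphism of the groups. The isometry is not assumed to be affine, weakly continuous or measurable. In particular, the isometry group of the space of stationary processes is generated by permutations of letters and time reversal.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the symmetries of the Kantorovich problem in which transport plans are required to be invariant. Let a countable group $G$ act continuously on a bounded Polish metric space $(X,d)$, and diagonally on $X\times X$. The simplex $\calP_G(X)$ of invariant probability measures carries the \textbf{invariant Wasserstein distance}
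$$
W_p^G(\mu,\nu):=\inf\left\{\Big(\int d^p\,d\pi\Big)^{1/p}\colon\ \pi\in\calP_G(X\times X)\text{ has marginals }\mu,\nu\right\}.
$$
Zaev \cite{Zaev} proved, for amenable $G$ and for a more general class of linear restrictions on plans, that the simplex with this distance is the Wasserstein space built over its own boundary $\partial_e\calP_G(X)$, the set of ergodic measures. His theorem starts from the action and the convex structure, and describes the resulting metric space. We ask whether one can go back.

\begin{question}\label{question}
Does the metric space $(\calP_G(X),W_p^G)$ determine the convex structure of the simplex? Does it determine the group $G$? What are its isometries, and those of its boundary?
\end{question}

Here and below an isometry is a distance-preserving bijection.

A first example suggests that little is remembered. Let the group of finitary permutations of $\N$ act on $\{0,1\}^\N$, with $d(x,y)=\sum_{n\geq1}2^{-n}|x_n-y_n|$. By de Finetti's theorem the boundary consists of the Bernoulli measures, and $W_1^G$ makes it isometric to $[0,1]$. Hence the simplex is the $L^1$-Wasserstein space over $[0,1]$. Geh\'er, Titkos and Virosztek \cite{GTVline} found an isometry of this space that sends $\delta_s$ to $s\delta_0+(1-s)\delta_1$. So in this example the metric does not even determine which measures are ergodic.

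We answer Question \ref{question} for the full shift $X=A^G$, where the situation turns out to be the opposite. Put $d(x,y)=\sum_g w_g\mathbf 1_{\{x_g\neq y_g\}}$, with positive weights $w_g$ of sum $1$. The distance $W_1^G$ does not depend on the weights, and equals Ornstein's distance (see \cite{Shields}, \cite{Vershik}):
$$
\db(\mu,\nu)=\min\big\{\pi(x_e\neq y_e)\colon\ \pi\in\calP_G(X\times X)\text{ has marginals }\mu,\nu\big\}.
$$
For the ground metric $d^{1/p}$ we have $W_p^G=\db^{\,1/p}$, which has the same isometries. For stationary processes and fields our result reads as follows.

\begin{theorem}\label{intro theorem}
Let $A$ be a finite alphabet with at least two letters. Every isometry of $(\calP_\Z(A^\Z),\db)$ is a permutation of letters, possibly followed by time reversal. For $m\neq n$ the spaces $(\calP_{\Z^m}(A^{\Z^m}),\db)$ and $(\calP_{\Z^n}(A^{\Z^n}),\db)$ are not isometric. Both statements also hold for the subspaces of ergodic measures.
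\end{theorem}

The main theorem (Theorem \ref{main theorem}) covers all countably infinite groups, amenable or not. It says that every isometry between two such simplexes, or between their boundaries, comes from a unique bijection of the alphabets and a unique isomorphism of the groups. Thus the metric space is a complete invariant of the pair $(G,\#A)$, and its isometry group is $\mathrm{Sym}(A)\times\mathrm{Aut}(G)$.

Isometries of unconstrained Wasserstein spaces have been studied since the work of Kloeckner \cite{Kloeckner}. The case of the trivial group in our setting is contained in \cite{GTVdiscrete}. Graph metrics are treated in \cite{KissTitkos} and Hilbert spaces in \cite{GTVhilbert}. For recent results see \cite{Che}, \cite{Lenze}, \cite{Convex} and \cite{Variation}; the last paper also discusses recovery of the base space. These works compare the isometries of a Wasserstein space with those of a given separable base. In our case the base is the boundary, which is non-separable already for $G=\Z$ (see \cite[Section I.9]{Shields}), and finding its isometries is itself part of the problem. We know of no earlier description of either isometry group, even for $G=\Z$ and two letters.

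The difficulty is that the cost involves only one site. The group enters only through the constraint on the plans, and an isometry acts on measures, not on plans. The proof has three parts. First we characterize, in terms of the distance, certain pairs of measures between which the optimal plan is unique and invertible. We call them \emph{frames}, and construct frames that leave almost all sites free. Next we show that inside a frame an isometry copies letters along an orbit equivalence. Finally we superimpose a frame on an arbitrary process, independently of it. This shows that the isometry is close to a random rearrangement of the sites. The same holds for its inverse, and two independent random maps can be nearly inverse to each other only if both are nearly deterministic.

Several tools are borrowed. Frames are built from markers, a standard device of coding in ergodic theory (see \cite{KeaneSmorodinsky}), with the help of a theorem of Ab\'ert and Weiss \cite{AbertWeiss} and of greedily chosen Sidon-type sets (cf.\ \cite{BabaiSos}). Lemma \ref{bernoulli lemma} is in the spirit of Rudolph's theorem on the second centralizer of a Bernoulli shift \cite{Rudolph}, although that theorem is not used. The proof of Theorem \ref{local theorem} uses a variant of the one-time pad.

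Section 2 fixes the notation and collects auxiliary facts. Sections 3, 4 and 5 contain the three parts of the proof, and the main theorem is stated and proved in Section 5. Section 6 gives consequences and describes the limits of the result.

\section{Preliminaries: invariant couplings and marker sets}

Throughout, $G$ and $H$ are countably infinite groups, with identity denoted by $e$. Alphabets are finite or countable, discrete, and have at least two letters. The shift action is $(gx)_k=x_{g^{-1}k}$. We write $[x]$ for the law of a random element $x$, and $\#K$ for the cardinality of a set $K$. Relations between random objects are meant almost surely.

A \textbf{process} is a random element $x$ of $A^G$ with invariant law. If $\mu=[x]$, then $\mu_e$ is the law of $x_e$. Processes that appear together are always \emph{jointly} invariant, and a \textbf{coupling} always means an invariant transport plan. The couplings of two given laws form a weakly compact set, so the minimum in the definition of $\db$ is attained. Couplings with a common marginal can be \textbf{glued} by making them conditionally independent over this marginal, and the result is again invariant.

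A $\{0,1\}$-valued process $x$ is called \textbf{binary}, and is identified with the random set $\{g\colon x_g=1\}$. Its \textbf{density} is $|x|:=\Prob(e\in x)$, also written $|\mu|$ for $\mu=[x]$. If $x\subseteq y$ and $|x|=|y|$, then $x=y$.

For a point $\omega$ and a Borel subset $E$ of a $G$-space, put
$$
E(\omega):=\{g\in G\colon\ g^{-1}\omega\in E\}.
$$
A \textbf{factor} of a process is an equivariant Borel function of it. A random set $y$ is a factor of $x$ iff $y=E(x)$ for some $E$, and this happens iff $\Prob(e\in y\mid x)$ takes only the values $0$ and $1$.

We treat the simplex and its boundary together. The symbol $\Dom(G,A)$, or $\Dom$ for short, denotes either $\calP_G(A^G)$ everywhere or $\partial_e\calP_G(A^G)$ everywhere. Couplings are not required to be ergodic in either case. Two standard facts keep our constructions inside $\Dom$ in the ergodic case.
\begin{itemize}
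\item[(E1)] If a subfamily of a family of processes has ergodic law, then it keeps this law under almost every ergodic component of the whole family.
\item[(E2)] A factor of an ergodic process and an independent i.i.d.\ field is ergodic.
\end{itemize}

\begin{lemma}\label{sidon lemma}
For every $n\geq2$, each two-element subset of $G$ is contained in a set $M$ with $\#M=n$ and
\begin{equation}\label{sidon}
\#(M\cap gM)\leq2\quad\text{for all }g\neq e.
\end{equation}
\end{lemma}
\begin{proof}
The left side of \eqref{sidon} counts the pairs $(a,b)\in M\times M$ with $ab^{-1}=g$. Two-element sets satisfy \eqref{sidon}. Suppose that $M$ does, and adjoin an element $m\notin MM^{-1}M$. The new quotients $mb^{-1}$ and $am^{-1}$, where $a,b\in M$, do not belong to $MM^{-1}$, and each $g$ occurs at most once in each of these two forms.
\end{proof}

\begin{lemma}\label{marker lemma}
Let $S\subset G$ be finite and symmetric, with $e\in S$ and $\#S\geq2$. Let $(U_g)_{g\in G}$ be i.i.d.\ and uniform on $[0,1]$, and put
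$$
Z_S:=\{g\colon\ U_g>U_{gs}\text{ for all }s\in S\setminus\{e\}\}.
$$
Then $|Z_S|=1/\#S$, distinct points $z,\tilde z\in Z_S$ satisfy $z^{-1}\tilde z\notin S$, and $kZ_S\neq Z_S$ for every $k\neq e$.
\end{lemma}
\begin{proof}
The first two claims are immediate. Fix $k\neq e$. Consider the event that on $gS\cup kgS$ the field $U$ is maximal at $g$ and minimal at $kg$. It has probability at least $(2\#S)^{-2}$, and it implies $g\in Z_S$ and $kg\notin Z_S$. Since $G$ is infinite, there are infinitely many $g$ for which the sets $gS\cup kgS$ are pairwise disjoint. The corresponding events are independent, so one of them occurs.
\end{proof}

We use weak containment of Bernoulli actions in the following form.

\begin{theorem}[Ab\'ert--Weiss \cite{AbertWeiss}, Theorem 1 and its proof]\label{AW}
Let $G$ act essentially freely on a standard probability space $(\Omega,P)$, preserving the measure. Let $M\subset G$ be finite and $0<\delta<1$. Then there are Borel sets $V\subseteq\Omega$ for which the law of $V(\omega)\cap M$ is arbitrarily close to the law of the random set that contains each point of $M$ independently with probability $\delta$.
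\end{theorem}

\section{Metric description of frames}

From now on $F\colon\Dom(G,A)\to\Dom(H,A')$ is an isometry for the distances $\db$. Let $\delta_a$ be the law of the constant process equal to $a$.

\begin{lemma}\label{constants}
The map $F$ sends the set of laws of constant processes onto the set of laws of constant processes.
\end{lemma}
\begin{proof}
If $\mu_e$ and $\nu_e$ have disjoint supports, then $\db(\mu,\nu)=1$. Otherwise the independent coupling gives $\db(\mu,\nu)<1$. Let $N(\mu)=\{\nu\colon\db(\mu,\nu)=1\}$. The laws at distance $1$ from all points of $N(\mu)$ are exactly those that use only letters from the support of $\mu_e$. There is just one such law iff $\mu=\delta_a$ for some $a$.
\end{proof}

After renaming the letters we may and shall assume that
\begin{equation}\label{normalization}
A'=A,\qquad 0,1\in A,\qquad F\delta_a=\delta_a\ \text{ for all }a\in A.
\end{equation}
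For configurations, write $x\leq y$ if $y$ is obtained from $x$ by changing some letters $0$ to $1$. For laws, write $\mu\leq\nu$ if they have a coupling with $x\leq y$; such a coupling is called \textbf{monotone}. By gluing, this is a partial order. A \textbf{binary coding} is a map $\chi\colon A\to\{0,1\}$ with $\chi(0)=0$ and $\chi(1)=1$. It acts on configurations letter by letter, and hence on laws. Let $\chi_-$ and $\chi_+$ be the codings that send all the other letters to $0$ and to $1$ respectively.

\begin{lemma}\label{order lemma}
The map $F$ is an order isomorphism, satisfies $(F\mu)_e=\mu_e$, and commutes with all binary codings.
\end{lemma}
\begin{proof}
Since $\db(\mu,\delta_a)=1-\mu_e(a)$, one-site marginals are preserved. Let $L\subset A$ and $b\notin L$. Every coupling $(x,y)$ of $\mu$ and $\nu$ satisfies
\begin{align*}
\Prob(x_e\neq y_e)&\geq\Prob(x_e\in L,\ y_e\notin L)\geq\mu_e(L)-\nu_e(L),\\
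\Prob(x_e\neq y_e)&\geq\Prob(x_e\neq b,\ y_e=b)\geq\nu_e(b)-\mu_e(b).
\end{align*}
All four inequalities are equalities iff $y$ is obtained from $x$ by changing some letters from $L$ to $b$. Hence a coupling of this kind exists iff
$$
\db(\mu,\nu)=\mu_e(L)-\nu_e(L)=\nu_e(b)-\mu_e(b),
$$
and this condition is preserved by $F$ and $F^{-1}$. For $L=\{0\}$ and $b=1$ it means $\mu\leq\nu$. Together with $\nu_e(L)=0$ it means that $\nu$ is obtained from $\mu$ by changing \emph{all} letters from $L$ to $b$. A binary coding is a composition of two such operations.
\end{proof}

The next notion detects unique deterministic couplings using only the order and the density.

\begin{definition}
Let $\beta\in\Dom$ be binary. A finite or countable family of laws $\beta_i\leq\beta$ from $\Dom$ is a \textbf{lower partition} of $\beta$ if
\begin{enumerate}
\item $\sum_i(|\beta|-|\beta_i|)=|\beta|$,
\item for $i\neq j$, the only $\gamma\in\Dom$ with $\beta_i,\beta_j\leq\gamma\leq\beta$ is $\gamma=\beta$.
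\end{enumerate}
\textbf{Upper partitions} are defined by exchanging the letters $0$ and $1$, that is, by reversing the order and replacing $|\cdot|$ with $1-|\cdot|$.
\end{definition}

\begin{lemma}\label{partition lemma}
A finite or countable family $\beta_i\leq\beta=[t]$ in $\Dom$ is a lower partition iff $t$ is a disjoint union of factors $b_i(t)$ such that every coupling $y\subseteq t$ of $\beta_i$ and $\beta$ satisfies $y=t\setminus b_i(t)$.

Similarly, a family $\alpha_i\geq\alpha=[u]$ is an upper partition iff $G\setminus u$ is a disjoint union of factors $c_i(u)$ such that every coupling $u\subseteq y$ of $\alpha$ and $\alpha_i$ satisfies $y=u\cup c_i(u)$.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first statement. Suppose that the factors $b_i$ exist. Then (1) is clear. If $\beta_i,\beta_j\leq[z]\leq\beta$, gluing gives $y_i,y_j\subseteq z\subseteq t$ with $[y_i]=\beta_i$ and $[y_j]=\beta_j$. Hence $z\supseteq(t\setminus b_i)\cup(t\setminus b_j)=t$.

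Conversely, let $(\beta_i)$ be a lower partition. Choose arbitrary monotone couplings $y_i\subseteq t$, glue them over $t$, and put $f_i=\Prob(e\in t\setminus y_i\mid t)$. For $i\neq j$, condition (2) applied to $[y_i\cup y_j]$ gives $y_i\cup y_j=t$. (In the ergodic case, apply it in each ergodic component, using (E1).) By conditional independence $f_if_j=0$, so $\sum_if_i\leq\mathbf 1_{\{e\in t\}}$. By (1) the two sides have equal expectations, so they are equal. Thus each $f_i$ takes only the values $0$ and $1$, and the sets $b_i=t\setminus y_i$ are factors of $t$ that partition $t$. Finally, $b_i=t\setminus\bigcup_{j\neq i}b_j$ is determined by the other couplings, so it does not depend on the choice of the $i$-th one.
\end{proof}

\begin{definition}
A pair of binary laws $\alpha\leq\beta$ from $\Dom$ is a \textbf{frame} if $\alpha$ belongs to a lower partition of $\beta$, and $\beta$ belongs to an upper partition of $\alpha$.
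\end{definition}

By Lemma \ref{order lemma}, $F$ sends frames to frames. By Lemma \ref{partition lemma}, \emph{a frame has exactly one monotone coupling $u\subseteq t$, and in it each of $u$, $t$ is a factor of the other}.

\begin{proposition}\label{frames exist}
For every $\varepsilon>0$ there is a frame $(\alpha,\beta)$ with $|\beta|-|\alpha|>1-\varepsilon$ whose monotone coupling is a factor of an i.i.d.\ field and defines an essentially free action of $G$.
\end{proposition}
\begin{proof}
We may assume $\varepsilon<1$. Put $\delta=\varepsilon/4$, and choose $n\geq4$ such that a binomial variable with parameters $(n,\delta)$ is at most $3$ with probability less than $\delta/n$. Take a set $M\ni e$ of size $n$ satisfying \eqref{sidon}, and a finite symmetric set $S\supseteq MM^{-1}MM^{-1}$ with $\#S>n/\delta$. Put $Z=Z_S$ and $u=ZM$. By the choice of $S$, a translate $gM$ meets at most one of the sets $zM$, $z\in Z$. In particular these sets are disjoint. We have $|u|<\delta$ and
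\begin{equation}\label{u property}
\#(gM\cap u)\leq2\quad\text{for }g\notin Z.
\end{equation}

By Lemma \ref{marker lemma} and Theorem \ref{AW}, there is a factor $v_0$ of $Z$ with $|v_0|<2\delta$ and $\Prob(\#(v_0\cap M)\leq3)<\delta/n$. Let $v$ be the union of $v_0$ and of all translates $gM$ with $\#(v_0\cap gM)\leq3$. Then $|v|<3\delta$, and $v$ meets every translate $gM$ in at least $4$ points. Put $t=u\cup(G\setminus v)$. Then $|t|-|u|>1-\varepsilon$, and \eqref{u property} gives
\begin{equation}\label{t property}
\#(gM\setminus t)\geq2\quad\text{for }g\notin Z.
\end{equation}
Thus $Z=\{g\colon gM\subseteq u\}=\{g\colon gM\subseteq t\}$, and $Z$, $u$, $t$ are factors of one another. It remains to show that $\alpha=[u]$ and $\beta=[t]$ form a frame. We use Lemma \ref{partition lemma}. Below, $(\tilde Z,\tilde u,\tilde t)$ is a second copy of $(Z,u,t)$. The densities are equal, so either inclusion between $Z$ and $\tilde Z$ forces the two copies to coincide.

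Split $t$ into the factors $t\setminus u$ and $Zm$, $m\in M$. Let $b$ be one of them, and $y=t\setminus b$. Take any monotone coupling $y\subseteq\tilde t$ of $[y]$ and $\beta$, and glue it to $(y,t)$. For $z\in Z$, at most one point of $zM$ lies outside $y$, hence at most one lies outside $\tilde t$. By \eqref{t property}, $z\in\tilde Z$. So $\tilde t=t$ and $y=\tilde t\setminus b(\tilde t)$. We have obtained a lower partition of $\beta$ that contains $\alpha$.

Next, enumerate the cylinder subsets of $\{0,1\}^G$. Colour a site $g$ by the first cylinder that contains $g^{-1}Z$ and none of the points $kg^{-1}Z$, $k\in M^{-1}M\setminus\{e\}$. Such a cylinder exists by freeness. Distinct sites of one translate $gM$ receive distinct colours. Split $G\setminus u$ into $t\setminus u$ and the colour classes of $G\setminus t$. Let $c$ be one of these factors, and suppose, after gluing as above, that $\tilde u\subseteq u\cup c$. If $c=t\setminus u$, then $\tilde Z\subseteq Z$ by \eqref{t property}. If $c$ is a colour class, then $\#(gM\cap u)\geq n-1\geq3$ for $g\in\tilde Z$, so $\tilde Z\subseteq Z$ by \eqref{u property}. In both cases $\tilde u=u$. This gives an upper partition of $\alpha$ that contains $\beta$.
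\end{proof}

\section{Action of an isometry inside a frame}

The aim of this section is an explicit formula for $F$ on processes that lie inside a frame.

Fix a frame $(\alpha,\beta)$ from Proposition \ref{frames exist}. We regard its monotone coupling $\omega=(u,t)$ as a point of a probability space $(\Omega,P)$, where $\Omega=\{0,1\}^G\times\{0,1\}^G$. The action on $(\Omega,P)$ is essentially free and ergodic. Put $D=\{\omega\colon e\in t\setminus u\}$, so that $D(\omega)=t\setminus u$.

We write $\mu'=F\mu$. The pair $(\alpha',\beta')$ is a frame over $H$, and we define $\omega'=(u',t')$, $\Omega'$, $P'$ and $D'$ accordingly. We do not know at this point that the action on $\Omega'$ is free or ergodic. Lemmas \ref{framed lemma} and \ref{algebra lemma} use neither property, so they apply to both frames.

\begin{definition}
A process $x$, or its law, is \textbf{framed} if $x$ can be coupled with $\omega$ so that $x=1$ on $u$ and $x=0$ outside $t$.
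\end{definition}

\begin{lemma}\label{framed lemma}
\begin{enumerate}
\item A law $\mu$ is framed iff $\alpha\leq\chi_-\mu$ and $\chi_+\mu\leq\beta$.
\item The coupling in the definition is unique, and in it $\omega$ is a factor $\omega_x$ of $x$. If $x\leq y$ are framed processes, then $\omega_x=\omega_y$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the inequalities in (1) hold, gluing gives $u\subseteq\chi_-x\subseteq\chi_+x\subseteq t$ with $[u]=\alpha$ and $[t]=\beta$. By uniqueness of the monotone coupling, $(u,t)$ has law $P$. The converse is clear.

Let $x\leq y$ be framed. Using any couplings as in the definition, attach $(u,t)$ to $x$ and $(\tilde u,\tilde t)$ to $y$, conditionally independently given $(x,y)$. Then $u\subseteq\tilde t$, so $(u,\tilde t)$ has law $P$. Under $P$ each coordinate determines the other, hence $(u,t)=(\tilde u,\tilde t)$. The case $y=x$ gives the first assertion of (2), and the general case gives the second.
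\end{proof}

In particular, $\mu$ is framed iff $\mu'$ is framed. We usually write $\omega$ for $\omega_x$. Binary codings, and modifications of $x$ on $D(\omega)$, produce framed processes with the same $\omega$.

Let $\mu=[x]$ be framed, and let $B,C\subseteq D$ be Borel. Denote by $\rho_Bx$ the process obtained from $x$ by putting $0$ at all sites of $(D\setminus B)(\omega)$. Put $X_C=\{x\colon\omega_x\in C\}$, a set defined up to a $\mu$-null set. We say that $\mu$ \textbf{vanishes on} $C$ if $x=0$ on $C(\omega)$. In that case, for a random set $y\subseteq C(\omega)$, let $x+y$ be obtained from $x$ by putting $1$ at the sites of $y$. The process $x+y$ determines $\omega$, and therefore it determines both $x$ and $y$. For Borel $E\subseteq X_C$ put
$$
\mu+E:=[x+E(x)].
$$

\begin{lemma}\label{algebra lemma}
Let $\mu\in\Dom$ be framed and vanish on $C$. Put
$$
I=\{\nu\in\Dom\colon\ \mu\leq\nu\leq\mu+X_C\},\qquad r(\nu)=\nu_e(1)-\mu_e(1).
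$$
Call $\nu\in I$ \textbf{complemented} if there is $\tilde\nu\in I$ such that $r(\nu)+r(\tilde\nu)=r(\mu+X_C)$ and $\mu$ is the only common lower bound of $\nu$ and $\tilde\nu$ in $I$. Then $E\mapsto\mu+E$ is an order isomorphism of the measure algebra of $(X_C,\mu)$ onto the set of complemented elements, and $r(\mu+E)=\mu(E)$.
\end{lemma}
\begin{proof}
Suppose that $x+y\leq\tilde x+\tilde y$, where $[x]=[\tilde x]=\mu$. By Lemma \ref{framed lemma} the two sides have the same $\omega$. Hence $x\leq\tilde x$, and $x=\tilde x$ since the laws are equal. It follows, by gluing, that every element of $I$ has the form $[x+y]$, and that every monotone coupling of two elements of $I$ leaves $x$ unchanged. In particular, $\mu+E_1\leq\mu+E_2$ iff $E_1\subseteq E_2$ up to a null set, and $\mu+E$ is complemented by $\mu+(X_C\setminus E)$. The formula for $r(\mu+E)$ is clear.

Now let $\nu=[x+y]$ be complemented by $\tilde\nu=[x+\tilde y]$. Glue $y$ and $\tilde y$ over $x$, and put $f=\Prob(e\in y\mid x)$, $\tilde f=\Prob(e\in\tilde y\mid x)$. The law $[x+(y\cap\tilde y)]$ is a common lower bound of $\nu$ and $\tilde\nu$ in $I$; in the ergodic case this holds in each ergodic component, by (E1). So $y\cap\tilde y=\emptyset$ and $f\tilde f=0$. Therefore $f+\tilde f\leq\mathbf 1_{X_C}$, and the two sides have equal expectations. Thus $f$ takes only the values $0$ and $1$, and $y$ is a factor of $x$.
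\end{proof}

By von Neumann's theorem, a measure-preserving isomorphism between the measure algebras of two standard spaces is induced by an almost everywhere unique isomorphism of the spaces. Apply Lemma \ref{algebra lemma} to $(\alpha,D)$ and to $(\alpha',D')$, identifying $u$ with $\omega$ and $u'$ with $\omega'$. The two intervals have top elements $\beta$ and $\beta'$, so $F$ maps one onto the other. We obtain a measure-preserving isomorphism $\phi\colon(D,P)\to(D',P')$ such that
$$
F(\alpha+B)=\alpha'+B'\quad\text{for all }B\subseteq D,\qquad\text{where }B':=\phi(B).
$$

\begin{lemma}\label{naturality lemma}
Let $\mu\in\Dom$ be framed and vanish on $C$. Let $B\subseteq D$, let $\chi$ be a binary coding, and put $\rho=\rho_B\circ\chi$, $\rho'=\rho_{B'}\circ\chi$.
\begin{enumerate}
\item $F\circ\rho=\rho'\circ F$ on all framed laws from $\Dom$.
\item The law $\mu'$ vanishes on $C'$, and there is an almost everywhere unique measure-preserving isomorphism $\phi_\mu\colon(X_C,\mu)\to(X'_{C'},\mu')$ with
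\begin{equation}\label{phi mu}
F(\mu+E)=\mu'+\phi_\mu(E)\quad\text{for all }E\subseteq X_C.
\end{equation}
\item If $B\cap C=\emptyset$, then $\rho'(\phi_\mu x)=\phi_{\rho\mu}(\rho x)$ for almost every $x\in X_C$. In particular, $\omega'_{\phi_\mu x}=\phi(\omega_x)$.
\end{enumerate}
\end{lemma}
By uniqueness, passing to a smaller $C$ merely restricts $\phi_\mu$, so $C$ is omitted from the notation.
\begin{proof}
Lemma \ref{framed lemma}(2) gives the following descriptions.
\begin{itemize}
\item For a framed binary law $\nu$, the law $\rho_B\nu$ is the greatest framed lower bound of $\nu$ and $\alpha+B$.
\item A framed law $\mu$ vanishes on $C$ iff $\chi_+\mu\leq\alpha+(D\setminus C)$.
\item In that case $\mu+X_C$ is the least framed law $\nu\geq\mu$ with $\alpha+C\leq\chi_-\nu$.
\end{itemize}
All three are respected by $F$, by Lemma \ref{order lemma}. This proves (1). It also shows that $\mu'$ vanishes on $C'$ and that $F(\mu+X_C)=\mu'+X'_{C'}$. Now (2) follows from Lemma \ref{algebra lemma}.

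To prove (3), take a Borel set $E$ in $(X_C,\rho\mu)$. The operation $\rho_{B\cup C}\circ\chi$ sends $\mu+\rho^{-1}E$ to $\rho\mu+E$. Apply $F$, and let $x'$ have law $\mu'$. By (1) and (2),
$$
\big[\rho'x'+(\phi_\mu\rho^{-1}E)(x')\big]=\rho'\mu'+\phi_{\rho\mu}E.
$$
A sum of this kind determines its two terms. Hence the second term on the left equals $(\phi_{\rho\mu}E)(\rho'x')$, that is, $\phi_\mu\rho^{-1}E=(\rho')^{-1}\phi_{\rho\mu}E$. Since $E$ is arbitrary, the identity in (3) follows. The last claim is the case $B=\emptyset$.
\end{proof}

Let $\omega\in D$ and $\omega'=\phi\omega$. Define the \textbf{label} of a site $g\in D(\omega)$ to be $g^{-1}\omega$, and the label of a site $h\in D'(\omega')$ to be $\phi^{-1}(h^{-1}\omega')$. Both are points of $D$. By freeness, distinct sites of $D(\omega)$ have distinct labels. Since the groups are countable, for almost every $\omega$ all labels avoid any given null set.

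A framed binary process $x$ is called \textbf{Bernoulli on} $B\subseteq D$ if it vanishes on $D\setminus B$ and, given $\omega$, the bits $x_g$, $g\in B(\omega)$, are independent and equal $1$ with probability $1/3$. Its law belongs to $\Dom$ by (E2).

\begin{lemma}\label{bernoulli lemma}
For almost every $\omega\in D$ there is a unique label-preserving map $\tau_\omega\colon D'(\phi\omega)\to D(\omega)$. It is surjective, and $\tau_\omega(e)=e$. If $\mu$ is Bernoulli on $B$, then
$$
(\phi_\mu x)_h=x_{\tau_\omega(h)}\quad\text{for almost every }x\in X_{D\setminus B}\text{ and all }h\in D'(\phi\omega).
$$
\end{lemma}
\begin{proof}
Let $\mu$ be Bernoulli on $B$, and put $C=D\setminus B$. For every Borel $B_1\subseteq B$, the laws $\rho_{B_1}\mu$ and $\rho_{B_1'}\mu'$ have equal densities, by Lemma \ref{naturality lemma}(1). So $\mu'(x'_e=1,\ \omega'\in B_1')=P'(B_1')/3$. By invariance,
\begin{equation}\label{one third}
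\mu'(x'_h=1\mid\omega')=1/3\quad\text{whenever }h\in B'(\omega').
\end{equation}

Choose a refining sequence of finite Borel partitions of $B$ that separates points. Fix a typical $\omega\in C$, and let $x$ have its conditional law given $\omega$. By Lemma \ref{naturality lemma}, $x'=\phi_\mu x$ then has the conditional law of $\mu'$ given $\omega'=\phi\omega$. Let $h\in B'(\omega')$ have label $\zeta$, and let $B_n$ be the cell of the $n$-th partition that contains $\zeta$. Lemma \ref{naturality lemma}(3), applied to the countably many cells, shows that for every $n$ the bit $x'_h$ is a function of the independent bits $x_g$, $g\in B_n(\omega)$.

The sets $B_n(\omega)$ decrease to $J=\{g\colon g^{-1}\omega=\zeta\}$, which has at most one element. By Kolmogorov's zero-one law, applied conditionally on $x|_J$, the bit $x'_h$ is a function of $x|_J$. By \eqref{one third} it is not constant, so $J=\{g\}$ for some $g$. By \eqref{one third} again, it is not $1-x_g$. Hence $x'_h=x_g$. Moreover, every $g\in B(\omega)$ arises in this way. Otherwise $x'$ would not depend on $x_g$, although $\phi_\mu$ is injective almost everywhere.

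Thus for almost every $\omega\in D\setminus B$, the sets $B(\omega)$ and $B'(\phi\omega)$ carry the same labels. Let $B$ run through a countable algebra that separates the points of $D$. We find that $D(\omega)$ and $D'(\phi\omega)$ carry the same labels other than $\omega$. The label $\omega$ is carried by $e$ on both sides. This gives $\tau_\omega$. The formula has been proved for $h\in B'(\phi\omega)$, and at the remaining sites both of its sides are $0$.
\end{proof}

For a framed $x$ with $\omega=\omega_x\in D$ and $\phi\omega=(u',t')$, define $Tx\in A^H$ by
$$
(Tx)_h=\begin{cases}1,&h\in u',\\ x_{\tau_\omega(h)},&h\in t'\setminus u',\\ 0,&h\notin t'.\end{cases}
$$
This map is compatible with a change of origin:
\begin{equation}\label{equivariance}
h^{-1}Tx=T(g^{-1}x)\quad\text{for }h\in D'(\phi\omega),\ g=\tau_\omega(h).
\end{equation}
Indeed, both sides are built on the pair $h^{-1}\phi\omega=\phi(g^{-1}\omega)$, and both carry at each labelled site the letter that $x$ has at the site with the same label.

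\begin{theorem}\label{local theorem}
Let $\mu\in\Dom$ be framed and vanish on a set $C$ with $P(C)>0$. Then $T$ maps the restriction of $\mu$ to $X_D$ to the restriction of $\mu'$ to $X'_{D'}$.
\end{theorem}
\begin{proof}
In the first three steps we show that $\phi_\mu=T$ on $X_C$.

\emph{Step 1: the claim is local.} Let $B_i\subseteq D\setminus C$ be finitely or countably many sets such that $\mu$ vanishes on $D\setminus\bigcup_iB_i$. Suppose that $\phi_\nu=T$ on $X_C$ for all laws $\nu=\rho_{B_i}\chi\mu$. By Lemma \ref{naturality lemma}(3),
$$
\chi\big((\phi_\mu x)_h\big)=\chi\big(x_{\tau_\omega(h)}\big)\quad\text{for }h\in B_i'(\phi\omega).
$$
Countably many binary codings separate the letters of $A$. Hence $\phi_\mu=T$ on $X_C$.

\emph{Step 2: binary processes with small support.} Let $B_0\subseteq D\setminus C$ and $k_1,k_2,k_3\in G$. Suppose that $B_0$ and the sets $B_i=k_i^{-1}B_0$, $i=1,2,3$, are pairwise disjoint subsets of $D\setminus C$. Note that $B_i(\omega)=B_0(\omega)k_i$. Let $[x]\in\Dom$ be framed, binary, and vanish on $D\setminus B_0$. We show that $\phi_{[x]}=T$ on $X_C$, by encoding $x$ in three Bernoulli processes.

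Let $(\xi_g)$ be i.i.d., uniform on $\Z/3\Z$, and independent of $x$. Define a framed binary process $z$, vanishing on $D\setminus(B_1\cup B_2\cup B_3)$, by
$$
z_{gk_i}=1\iff \xi_g+i\,x_g\equiv0\pmod 3,\qquad g\in B_0(\omega),\ i=1,2,3.
$$
Its law is in $\Dom$ by (E2). Each $\rho_{B_i}z$ is Bernoulli on $B_i$. By Lemma \ref{bernoulli lemma} and Step 1, with $C\cup B_0$ in place of $C$, we have $\phi_{[z]}=T$ on $X_{C\cup B_0}$.

For $g\in B_0(\omega)$, we have $x_g=1$ iff the three bits $z_{gk_i}$ are not all equal. Put
$$
E=\{z\in X_{B_0}\colon\ z_{k_1},z_{k_2},z_{k_3}\text{ are not all equal}\},\qquad w=z+E(z).
$$
Then $\rho_{B_0}w=x$ and $\rho_{B_1\cup B_2\cup B_3}w=z$. On the event $\omega\in C$, let $w'=\phi_{[w]}w$. By Lemma \ref{naturality lemma}(3),
$$
\rho_{B_0'}w'=\phi_{[x]}x,\qquad\rho_{B_1'\cup B_2'\cup B_3'}w'=\phi_{[z]}z=Tz.
$$
By \eqref{phi mu}, $F[w]=F[z]+\phi_{[z]}E$. So for $h\in B_0'(\phi\omega)$ we have $w'_h=1$ iff $h^{-1}Tz\in\phi_{[z]}E$. Put $g=\tau_\omega(h)$. Then $g^{-1}z\in X_{B_0}$, and \eqref{equivariance} gives $h^{-1}Tz=\phi_{[z]}(g^{-1}z)$. Hence $w'_h=1$ iff $g^{-1}z\in E$, that is, iff $x_g=1$. This proves $\phi_{[x]}x=Tx$.

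\emph{Step 3: covering.} Put $B=D\setminus C$. An invariant random subset of an infinite group is either empty or infinite. So for almost every $\omega\in B$ there are distinct $k_1,k_2,k_3\in B(\omega)\setminus\{e\}$. By freeness, $\omega$ lies in a cylinder $V$ such that $V$ and the three sets $k_i^{-1}V$ are pairwise disjoint. The set $B_0=V\cap B\cap k_1B\cap k_2B\cap k_3B$ contains $\omega$ and is as in Step 2. There are countably many sets of this form, and they cover $B$ up to a null set. By Steps 1 and 2, $\phi_\mu=T$ on $X_C$.

\emph{Step 4: change of origin.} Let $\mu^\omega$ and $(\mu')^{\omega'}$ be the conditional laws of $\mu$ and $\mu'$ given $\omega$ and $\omega'$. Both families are equivariant. We have proved that
\begin{equation}\label{fibres}
T\mu^\omega=(\mu')^{\phi\omega}
\end{equation}
for almost every $\omega\in C$. Since $P$ is ergodic, for almost every $\omega\in D$ there is $g\in C(\omega)$. Since $\tau_\omega$ is surjective, $g=\tau_\omega(h)$ for some $h$. By \eqref{equivariance},
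$$
h^{-1}T\mu^\omega=T\mu^{g^{-1}\omega}=(\mu')^{h^{-1}\phi\omega}=h^{-1}(\mu')^{\phi\omega}.
$$
So \eqref{fibres} holds almost everywhere on $D$, and it remains to integrate.
\end{proof}

\section{Reconstruction of the group}

In this section we remove the frame and show that the maps $\tau_\omega$ approximate one group isomorphism. We keep the normalization \eqref{normalization}. For two laws on $A^H$, not necessarily invariant, and a finite set $K\subset H$, let $\|\nu_1-\nu_2\|_K$ be the supremum of $|\nu_1(E)-\nu_2(E)|$ over events $E$ that depend only on the coordinates in $K$. For invariant laws, $\|\nu_1-\nu_2\|_K\leq\#K\cdot\db(\nu_1,\nu_2)$.

\begin{proposition}\label{random map}
For every $\varepsilon\in(0,1)$ there is a random map $\tau\colon H\to G$ with $\tau(e)=e$ and the following property. If $\mu=[x]\in\Dom(G,A)$ and $x$ is independent of $\tau$, then
$$
\big\|F\mu-[x\circ\tau]\big\|_K\leq2\varepsilon\,\#K\quad\text{for every finite }K\subset H\text{ containing }e.
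$$
\end{proposition}
\begin{proof}
Take a frame from Proposition \ref{frames exist}, so that $P(D)>1-\varepsilon$. A free action of an infinite group has no atoms, so we can write $D=B\sqcup C$ with $P(B)>1-\varepsilon$ and $P(C)>0$. Let $\omega$ have law $P$. Put $\tau(h)=\tau_\omega(h)$ if $\omega\in D$ and $h\in D'(\phi\omega)$, and $\tau(h)=e$ otherwise.

Let $x$ be independent of $\omega$. Let $\hat x$ be equal to $x$ on $B(\omega)$, to $1$ on $u$, and to $0$ elsewhere. Its law $\hat\mu$ is framed, vanishes on $C$, and belongs to $\Dom$ by (E2). Since $\db(F\mu,F\hat\mu)=\db(\mu,\hat\mu)\leq\varepsilon$, we have $\|F\mu-F\hat\mu\|_K\leq\varepsilon\,\#K$.

Consider the event $\{\omega\in D,\ K\subseteq B'(\phi\omega)\}$. Since $e\in K$, its probability equals $P'(K\subseteq B'(\omega'))$, which is at least $1-\varepsilon\,\#K$. On this event, $T\hat x$ and $x\circ\tau$ agree on $K$. By Theorem \ref{local theorem}, the $K$-marginals of $F\hat\mu$ and of $[x\circ\tau]$ therefore dominate a common measure of mass at least $1-\varepsilon\,\#K$. So $\|F\hat\mu-[x\circ\tau]\|_K\leq\varepsilon\,\#K$.
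\end{proof}

The next lemma says that a random map which nearly preserves all invariant laws is nearly the identity.

\begin{lemma}\label{test lemma}
Let $\kappa\colon H\to H$ be a random map with $\kappa(e)=e$, and let $\eta\geq0$. Suppose that $\|[y]-[y\circ\kappa]\|_M\leq\eta$ for every six-element set $M\ni e$ and every ergodic binary process $y$ independent of $\kappa$. Then $\Prob(\kappa(h)\neq h)\leq300\eta$ for every $h\in H$.
\end{lemma}
\begin{proof}
Let $h\neq e$. By Lemma \ref{sidon lemma} there is a six-element set $M\supseteq\{e,h\}$ satisfying \eqref{sidon}. Fix a five-element subset $K\subset M$, and let $Z=Z_{KK^{-1}}$ be as in Lemma \ref{marker lemma}. Its density $q$ is at least $1/25$, and the \emph{blocks} $zK$, $z\in Z$, are disjoint. Fix $k_0\in K$. Take independent fair bits on $H$, independent of $Z$, and in each block $zK$ reset the bit at $zk_0$ so that the sum over the block is even. The resulting process $y$ is ergodic by (E2).

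Let $J\subset H$ have between one and five elements. Given $Z$, the expectation of $\prod_{j\in J}(-1)^{y_j}$ is $1$ if $J$ is a block, and $0$ otherwise. By \eqref{sidon}, distinct elements of $H$ give distinct left translates of $K$. So the unconditional expectation is $q$ if $J$ is a left translate of $K$, and $0$ otherwise.

Apply this, for fixed $\kappa$, to the set $J$ of points that have an odd number of $\kappa$-preimages in $K$. This set is nonempty because $\#K$ is odd, and it is a left translate of $K$ iff $\kappa(K)$ is. Hence
$$
\E\prod_{k\in K}(-1)^{y_k}-\E\prod_{k\in K}(-1)^{y_{\kappa(k)}}=q\,\Prob\big(\kappa(K)\text{ is not a left translate of }K\big).
$$
The left side is at most $2\eta$, so the probability on the right is at most $50\eta$.

There are six choices of $K$. So outside an event of probability at most $300\eta$, for each $m\in M$ there is $g_m\in H$ with $\kappa(M\setminus\{m\})=g_m(M\setminus\{m\})$. For $m\neq l$, the set $\kappa(M\setminus\{m,l\})$ has four elements and lies in $g_mM\cap g_lM$. By \eqref{sidon}, all the $g_m$ are equal to one element $g$. Then
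$$
\kappa(m)\in\bigcap_{l\in M\setminus\{m\}}g(M\setminus\{l\})=\{gm\}\quad\text{for every }m\in M.
$$
Taking $m=e$ gives $g=e$, and so $\kappa(h)=h$.
\end{proof}

\begin{theorem}[Main theorem]\label{main theorem}
Let $G$ and $H$ be countably infinite groups, and let $A$ and $A'$ be finite or countable alphabets with at least two letters. Let $F$ be a bijection
$$
\calP_G(A^G)\to\calP_H((A')^H)\qquad\text{or}\qquad\partial_e\calP_G(A^G)\to\partial_e\calP_H((A')^H).
$$
Then $F$ preserves the distance $\db$ iff there are a bijection $s\colon A\to A'$ and a group isomorphism $\theta\colon H\to G$ such that
$$
F[x]=[s\circ x\circ\theta]\quad\text{for every }[x]\text{ in the domain of }F.
$$
The pair $(s,\theta)$ is uniquely determined by $F$.
\end{theorem}
\begin{proof}
A pair $(s,\theta)$ induces bijections of invariant laws, of ergodic laws and of couplings, and it preserves the cost. So it induces an isometry.

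Conversely, let $F$ be an isometry. Lemma \ref{constants} determines $s$, and we may assume \eqref{normalization}. Choose $\varepsilon_n\to0$ with $0<\varepsilon_n\leq10^{-5}$. Let $\tau_n\colon H\to G$ and $\sigma_n\colon G\to H$ be the random maps given by Proposition \ref{random map} for $F$ and for $F^{-1}$, with $\varepsilon=\varepsilon_n$. Take all these maps independent.

Let $[y]=F[x]$, with $x$ and $y$ independent of the maps, and let $M\subset H$ be a six-element set containing $e$. Then $\|[y]-[x\circ\tau_m]\|_M\leq12\varepsilon_m$. Condition on $\tau_m$ and apply the property of $\sigma_n$ to the set $\tau_m(M)$, which contains $e$. This gives $\|[x\circ\tau_m]-[y\circ\sigma_n\circ\tau_m]\|_M\leq12\varepsilon_n$. So Lemma \ref{test lemma} applies to $\sigma_n\circ\tau_m$, and by symmetry to $\tau_m\circ\sigma_n$. With $\lambda_{mn}=3600(\varepsilon_m+\varepsilon_n)<1/4$, we obtain
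\begin{equation}\label{inverse}
\Prob\big(\sigma_n(\tau_m(h))\neq h\big)\leq\lambda_{mn},\qquad\Prob\big(\tau_m(\sigma_n(g))\neq g\big)\leq\lambda_{mn}
\end{equation}
for all $h\in H$ and $g\in G$.

Fix $h$. Since $\tau_n(h)$ is independent of $\sigma_n$, the first inequality in \eqref{inverse} provides an element $g_n\in G$ with $\Prob(\sigma_n(g_n)=h)\geq1-\lambda_{nn}$. The second inequality then gives
$$
\Prob(\tau_m(h)=g_n)\geq1-\lambda_{nn}-\lambda_{mn}>1/2\quad\text{for all }m,n.
$$
The case $m=1$ shows that $g_n$ does not depend on $n$; call it $\theta(h)$. The case $m=n$ shows that $\Prob(\tau_n(h)=\theta(h))\to1$. In particular $\theta(e)=e$. Passing to the limit in Proposition \ref{random map}, we find
\begin{equation}\label{representation}
F[x]=[x\circ\theta]\quad\text{for all }[x]\in\Dom(G,A).
\end{equation}
In the same way, $F^{-1}[y]=[y\circ\theta^*]$ for a map $\theta^*\colon G\to H$ with $\theta^*(e)=e$.

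Lemma \ref{test lemma} with $\eta=0$ shows that $\theta^*\circ\theta$ and $\theta\circ\theta^*$ are the identity maps. It also shows that \emph{any} map $H\to G$ which sends $e$ to $e$ and satisfies \eqref{representation} is inverse to $\theta^*$, and so equals $\theta$. This proves uniqueness. Finally, fix $k\in H$. By the $G$-invariance of $[x]$ and the $H$-invariance of $F[x]$, the map $h\mapsto\theta(k)^{-1}\theta(kh)$ satisfies \eqref{representation}, and it sends $e$ to $e$. Hence it equals $\theta$, that is, $\theta(kh)=\theta(k)\theta(h)$.
\end{proof}

\section{Isometry groups of simplexes of invariant measures}

We now read off the answer to Question \ref{question} for full shifts.

\begin{corollary}\label{corollary}
Let $G,H,A,A'$ be as in Theorem \ref{main theorem}.
\begin{enumerate}
\item The spaces $\calP_G(A^G)$ and $\calP_H((A')^H)$ are isometric iff $G\cong H$ and $\#A=\#A'$. The same holds for their boundaries.
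\item Every isometry between two such simplexes is an affine homeomorphism for the weak topologies. Every isometry between their boundaries extends uniquely to an isometry of the simplexes.
\item The isometry groups of $\calP_G(A^G)$ and of its boundary are isomorphic to $\mathrm{Sym}(A)\times\mathrm{Aut}(G)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{main theorem}, the isometries of both kinds correspond bijectively to the pairs $(s,\theta)$. Each of them is the push-forward under the homeomorphism $x\mapsto s\circ x\circ\theta$. In (3), the isomorphism sends an isometry to $(s,\theta^{-1})$.
\end{proof}

Theorem \ref{intro theorem} follows, since $\mathrm{Aut}(\Z)=\{\pm1\}$ and $\Z^m\not\cong\Z^n$ for $m\neq n$. The extension statement in (2) does not follow directly from the decomposition theorem of \cite{Zaev}. To apply that theorem one has to push measures on the boundary forward, and an isometry of a non-separable boundary is not a priori measurable for the weak topology.

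For two letters, the result can be stated without any metric.

\begin{corollary}
Order the laws of invariant random subsets of a countably infinite group by the existence of an invariant monotone coupling. Every density-preserving order isomorphism between two such ordered sets is induced by a unique isomorphism of the groups.
\end{corollary}
\begin{proof}
For binary laws,
$$
\db(\mu,\nu)=|\mu|+|\nu|-2\max\{|\gamma|\colon\ \gamma\leq\mu,\ \gamma\leq\nu\}.
$$
One inequality follows by taking $\gamma=[x\cap y]$ for an optimal coupling, and the other by gluing over $\gamma$. So the given map is an isometry that fixes $\delta_0$ and $\delta_1$, and Theorem \ref{main theorem} applies.
\end{proof}

The exchangeable example in the introduction shows that the shift on $A^G$ cannot be replaced by an arbitrary action. The discrete metric on the alphabet cannot be replaced by an arbitrary metric either.

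\begin{example}
Let $G=\Z$, and let $A=\{0,1\}^2$ carry the Hamming metric. A process is a pair $(x,y)$ of binary processes, and the cost of a coupling is $\Prob(x_0\neq\tilde x_0)+\Prob(y_0\neq\tilde y_0)$. Shifting $y$ by one step while keeping $x$ in place preserves the cost of every invariant coupling, so it defines an isometry. This isometry fixes all constant processes. However, it changes the one-site marginal of $(x,x)$ when $x$ is a sequence of independent fair bits. Hence it is not induced by a bijection of $A$ and an automorphism of $\Z$.
\end{example}

Our proof uses the exact form of the order, so it says nothing about maps that preserve distances only approximately. We leave the following open.

\begin{question}
Is the Gromov--Hausdorff distance between $(\calP_\Z(\{0,1\}^\Z),\db)$ and $(\calP_{\Z^2}(\{0,1\}^{\Z^2}),\db)$ positive?
\end{question}

\end{document}
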